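# Linear Block Coding for Segmented Over-the-Air Aggregation: Nearly Tight Speedup Bounds with Many Segments

Claude

*Autonomous unpublished manuscript*

**Abstract**—Segmented over-the-air aggregation (SegOTA) shortens the uplink of federated learning by letting $S$ groups of $G$ single-antenna devices send different model segments at once to an $N$-antenna base station. On generic channels with $G\ge N$, beamforming cannot separate even two groups. We show that linear coding across channel uses overcomes this obstacle, although the channel does not vary. We consider generic, perfectly known channels and linear transceivers of any block length. We ask for the largest speedup at which enough power makes the error in the segment sums arbitrarily small. For $G=\binom{N+t-1}{t}$, with $t\ge1$ an integer, and all sufficiently large $S$, this speedup lies between $\frac{N}{t+1}-1$ and $\frac{N+t}{t+1}$. These bounds differ by less than two. For every other $G$ and large $S$, we determine the speedup within a factor of five. The achievability proof is nonconstructive. We also give an explicit scheme with exactly zero interference, which reaches any speedup below $S^{1/r}/2$ whenever $SG\le\binom{N+r-1}{r}$ for an integer $r\ge2$.

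## I. Introduction

In federated learning (FL) [1], devices repeatedly upload locally trained models, and a server averages them. When the server is a wireless base station (BS), the superposition of analog signals can compute this average over the air (OTA) [2], [3], and receive beamforming improves its accuracy [4]. The upload time then does not grow with the number of devices. It still takes one channel use per complex model parameter.

Zhang, Dong, Liang, Afana and Ahmed [5] proposed SegOTA to go below this cost. Each group of devices uploads a different segment of the model, all groups transmit together, and the BS points one beamformer at each group. The segments interfere with one another, and [5] designs the grouping, powers and beamformers to approach an ideal benchmark without interference or noise. This raises a basic question. If each segment is to be averaged over $G$ devices, how large a speedup can $N$ antennas support without an error floor? For beamforming on generic channels, at most $\lceil N/G\rceil$ groups can be active together, so the gain disappears at $G=N$.

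Interference alignment has been applied to OTA computation with several receivers [6]–[8]. The large gains of linear alignment usually come from channel variation [9], [10]. On static MIMO interference channels without symbol extension, the gain is at most a factor of two [11], [12]. The closest counterpart of our problem is the finite-state compound broadcast channel, in which the $G$ states of a user play the role of a group. For two users, the linear scheme of [13] attains $2G/(2G-N+1)$ degrees of freedom when $G\ge N$. Nonlinear codes based on real interference alignment attain $NS/(N+S-1)$ with $S$ users [14], [15]. To our knowledge, no linear scheme on a generic static channel was known to give a gain growing with $N$ when $G\ge N$.

We keep the static channel, single-antenna devices and linear analog transmission of [5], and allow the transceivers to act on blocks of parameters. Throughout, the channels are generic and known, and neither power nor block length is limited. Our contributions are as follows.

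- **An upper bound for all linear schemes.** If $G\ge\binom{N+t-1}{t}$, every speedup above $\frac{N+t}{t+1}$ has an error floor, for every number of segments and every grouping.

- **A nearly matching lower bound.** If $t\ge1$ and $G\le\binom{N+t-1}{t}$, every speedup below $\frac N{t+1}-1$ is achievable once $S$ is large enough. With many segments, the optimal speedup is therefore about $N/2$ for groups of $N$ devices, and about $N/3$ for groups of $N(N+1)/2$ devices. Beamforming gives no gain in either case. The proof turns inequalities for abstract rank functions into transceivers, and then establishes the required inequality, which is of Plünnecke type.

- **An explicit scheme.** For any $S$, a construction based on generalized Clifford algebras cancels the interference exactly. With a suitable $S$, it attains a speedup of order $N/\log G$.

## II. Wireless FL System Model

A BS with $N\ge2$ antennas serves $K=SG$ single-antenna devices. We study the uplink of one training round. As in [5], the channel $\mathbf h_k=(h_{k,1},\dots,h_{k,N})^{\mathsf T}\in\mathbb C^N$ of device $k$ is constant during the round and known at the BS. The BS configures the devices through an error-free downlink.

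The model is split into $S$ equal segments, and the devices into groups $\mathcal K_1,\dots,\mathcal K_S$ of size $G$. The grouping is arbitrary. Write $i(k)$ for the group of device $k$. In the ideal benchmark, segment $i$ of the new global model is the average of segment $i$ of the local models in $\mathcal K_i$. Thus $G$ is the number of devices that contribute to each parameter.

Let $V$ be the space of linear forms in variables $x_1,\dots,x_N$, and $V^j$ the space of forms of degree $j$. For real $u\ge0$, define

$$
b(u)=\prod_{i=1}^{N-1}\Big(1+\frac ui\Big),\qquad c(u)=\prod_{i=1}^{N}\Big(1+\frac ui\Big).
$$

For integer $j$, we have $b(j)=\binom{N+j-1}{j}=\dim V^j$. We will use the identities

$$
\frac{b(u+1)}{b(u)}=\frac{N+u}{u+1},\qquad
\frac{c(u+1)}{c(u)}=\frac{N+u+1}{u+1},\qquad
b(u+1)=\frac{N\,c(u)}{u+1}. \tag{1}
$$

Let $\mathbf v_j(\mathbf h)\in\mathbb C^{b(j)}$ list the monomials of degree $j$ in the entries of $\mathbf h$.

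**Assumption 1 (Generic channels).** For each $j\ge0$, any $b(j)$ or fewer of the vectors $\mathbf v_j(\mathbf h_1),\dots,\mathbf v_j(\mathbf h_K)$ are linearly independent.

Monomials are linearly independent functions, so each of these conditions fails only on the zero set of a nonzero polynomial. Assumption 1 therefore holds with probability one whenever the channels have a joint density. This includes Rayleigh fading with arbitrary path gains.

## III. Block-Coded Segmented Aggregation

Device $k$ takes a block $\mathbf s_k\in\mathbb C^d$ of its assigned segment and sends $\mathbf B_k\mathbf s_k$ over $n$ channel uses, where $\mathbf B_k\in\mathbb C^{n\times d}$. Antenna $a$ receives

$$
\mathbf y_a=\sum_{k=1}^K h_{k,a}\mathbf B_k\mathbf s_k+\mathbf u_a,
$$

with independent noise $\mathbf u_a\sim\mathcal{CN}(\mathbf 0,\sigma^2\mathbf I_n)$. The BS wants the $S$ group sums, which we stack as

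$$
\mathbf z=\sum_k\mathbf E_k\mathbf s_k,\qquad \mathbf E_k=\mathbf e_{i(k)}\otimes\mathbf I_d .
$$

Averaging weights can be absorbed into the $\mathbf s_k$.

The BS applies matrices $\mathbf W_a\in\mathbb C^{Sd\times n}$. With $\mathbf W(\mathbf x)=\sum_a x_a\mathbf W_a$, its estimate is

$$
\hat{\mathbf z}=\sum_a\mathbf W_a\mathbf y_a=\sum_k\mathbf W(\mathbf h_k)\mathbf B_k\mathbf s_k+\sum_a\mathbf W_a\mathbf u_a .
$$

This is the general complex-linear transceiver, and its matrices may depend on all the channels. Full-model transmission needs $Sd$ channel uses to update $Sd$ parameters, so the *speedup* is $\chi=Sd/n$.

For zero-mean, uncorrelated inputs of unit variance, the mean-squared error per parameter is

$$
\Delta=\frac1{Sd}\sum_k\|\mathbf W(\mathbf h_k)\mathbf B_k-\mathbf E_k\|_F^2+\frac{\sigma^2}{Sd}\sum_a\|\mathbf W_a\|_F^2. \tag{2}
$$

Scaling the precoders up and the receiver down makes the second term arbitrarily small and leaves the first unchanged. The first term is the error floor.

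The transceivers of [5] have $n=d=1$, with beamformers $\mathbf w_i$. If their error tends to zero, then $\mathbf w_i^{\mathsf H}\mathbf h_k/\mathbf w_{i(k)}^{\mathsf H}\mathbf h_k\to0$ for $k\notin\mathcal K_i$. Along a subsequence, the direction of the largest beamformer converges to a vector orthogonal to all channels outside its group. Under Assumption 1, there can be at most $N-1$ such channels. Hence at most $\lceil N/G\rceil$ groups can be active together.

## IV. Speedup Analysis and Transceiver Design

### A. Problem Formulation

Call $\chi$ *achievable* if, for every $\epsilon>0$, some linear transceiver has speedup at least $\chi$ and $\Delta\le\epsilon$. Its power and block length may depend on $\epsilon$. Let $\chi^\star$ be the supremum of the achievable speedups for the given channels and grouping. Serving the groups in turn gives $\chi^\star\ge1$.

Our schemes start from polynomial interpolation. If $r\ge2$ and $K\le b(r)$, Assumption 1 gives a column $\mathbf f=(f_1,\dots,f_S)^{\mathsf T}$ of forms of degree $r$ with

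$$
\mathbf f(\mathbf h_k)=\mathbf e_{i(k)},\qquad k=1,\dots,K. \tag{3}
$$

Suppose that a matrix $\mathbf W$ of linear forms and a matrix $\mathbf B$ of forms of degree $r-1$ satisfy

$$
\underbrace{\mathbf W(\mathbf x)}_{Sd\times n}\ \underbrace{\mathbf B(\mathbf x)}_{n\times d}=\mathbf f(\mathbf x)\otimes\mathbf I_d. \tag{4}
$$

Then the precoders $\mathbf B_k=\mathbf B(\mathbf h_k)$ make the first term of (2) zero. For $Sd/n$ to be achievable, it is enough that the right side of (4) be a limit of such products.

### B. Upper Bound on the Speedup

The following argument is a rank bound of the Young-flattening type [16].

**Proposition 1.** *Let Assumption 1 hold, and let $t\ge0$ be an integer with $G\ge b(t)$. There is a constant $\kappa>0$, depending only on $t$, the channels and the grouping, such that every linear transceiver of speedup $\chi$ satisfies*

$$
\Delta\ \ge\ \kappa\Big(1-\frac{N+t}{(t+1)\chi}\Big).
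$$

*Proof:* Let $\mathbf T$ and $\mathbf T_0$ have $k$-th block columns $\mathbf v_t(\mathbf h_k)\otimes\mathbf W(\mathbf h_k)\mathbf B_k$ and $\mathbf v_t(\mathbf h_k)\otimes\mathbf E_k$, respectively. There are constant matrices $\mathbf L_a$ with $x_a\mathbf v_t(\mathbf x)=\mathbf L_a\mathbf v_{t+1}(\mathbf x)$. Hence

$$
\mathbf v_t(\mathbf h_k)\otimes\mathbf W(\mathbf h_k)\mathbf B_k=\Big(\sum_a\mathbf L_a\otimes\mathbf W_a\Big)\big(\mathbf v_{t+1}(\mathbf h_k)\otimes\mathbf B_k\big),
$$

and $\operatorname{rank}\mathbf T\le n\,b(t+1)$.

Up to permutations, $\mathbf T_0$ is block diagonal with blocks $[\mathbf v_t(\mathbf h_k)]_{k\in\mathcal K_i}\otimes\mathbf I_d$. By Assumption 1, it has full row rank $Sd\,b(t)$. Its smallest singular value $s_0>0$ does not depend on $d$. The Eckart–Young theorem gives

$$
s_0^2\big(Sd\,b(t)-n\,b(t+1)\big)\le\|\mathbf T-\mathbf T_0\|_F^2\le Sd\,\Delta\max_k\|\mathbf v_t(\mathbf h_k)\|^2 .
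$$

Divide by $Sd\,b(t)$ and use (1). ∎

### C. Achievable Speedup

We first show that rank arguments, in a sufficiently general sense, are the only obstruction to approximating (4). We then bound every such obstruction.

Fix $r\ge2$. Let $\mathcal C$ be the category whose objects are finite direct sums of symbols $P_0,\dots,P_r$. A morphism $P_i\to P_j$ is a form of degree $j-i$, and is zero if $j<i$. General morphisms are matrices of such forms. Let $f:P_0^S\to P_r$ be the row $(f_1,\dots,f_S)$. After transposition, (4) says that $f^{\oplus d}$ factors through $P_1^n$.

Write $\alpha\preceq\beta$ if $\alpha$ is a coefficientwise limit of morphisms $v\beta w$. This relation is transitive and compatible with direct sums. A *rank function* is a real-valued function $\operatorname{rk}$ on morphisms such that

$$
\operatorname{rk}(\alpha\oplus\beta)=\operatorname{rk}\alpha+\operatorname{rk}\beta,\qquad
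\alpha\preceq\beta\ \Rightarrow\ \operatorname{rk}\alpha\le\operatorname{rk}\beta .
$$

The next lemma adapts the duality between preorders and their additive monotone functions [17]–[19].

**Lemma 1 (From inequalities to transceivers).** *Let $\tau>0$, and suppose that $\operatorname{rk}f\le\tau\operatorname{rk}(\mathrm{id}_{P_1})$ for every rank function. For each $\tau'>\tau$, there are positive integers $n,d$ with $n\le\tau'd$ such that $\mathbf f\otimes\mathbf I_d$ is a limit of products $\mathbf W\mathbf B$ of the form in (4).*

*Proof:* See Appendix A. ∎

To work with a rank function, we represent it as a dimension. A *length* on a $\mathbb C$-linear abelian category $\mathcal A$ is a function $\ell$ from objects to $[0,\infty)$ that is additive on short exact sequences. The reader may think of vector spaces with real-valued dimensions, since we use only sums, intersections, images, preimages and quotients.

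A *tower* consists of objects $A_0,\dots,A_r$ and maps $x:A_j\to A_{j+1}$ for $x\in V$. These maps must be linear in $x$, commute, and satisfy $A_{j+1}=VA_j$. Here $VU=\sum_a x_aU$ for a subobject $U$. A *pair* $(A,B)$ is a tower with only two objects.

The representation below is essentially that of Malcolmson [20] and Crawley-Boevey [21].

**Lemma 2 (Representation).** *For every rank function, there are a category $\mathcal A$ with a length $\ell$ and a $\mathbb C$-linear functor $\iota:\mathcal C\to\mathcal A$ such that $\operatorname{rk}\alpha=\ell(\operatorname{im}\iota\alpha)$. They can be chosen so that, for every pair $(A,B)$ in $\mathcal A$ and every $\lambda>0$, the function $\ell(VU)-\lambda\ell(U)$ has a minimizer $U\subseteq A$.*

*Proof:* See Appendix B. ∎

From now on we work in such a category. A pair $(A,B)$ is

- *$\lambda$-expanding* if $\ell(VU)\ge\lambda\,\ell(U)$ for all $U\subseteq A$;
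- *$\lambda$-bounded* if $\ell(B/VU)\le\lambda\,\ell(A/U)$ for all $U\subseteq A$.

Every pair is $0$-expanding and $N$-bounded. The following decomposition is a form of the Harder–Narasimhan filtration.

**Lemma 3 (Slicing).** *Given a pair $(A,B)$ and $0=\lambda_0<\lambda_1<\dots<\lambda_p$, there is a chain $0=U_0\subseteq\dots\subseteq U_{p+1}=A$ such that each slice*

$$
(U_{i+1}/U_i,\ VU_{i+1}/VU_i),\qquad 0\le i\le p,
$$

*is $\lambda_i$-expanding and, if $i<p$, also $\lambda_{i+1}$-bounded.*

*Proof:* Put $\phi_i(U)=\ell(VU)-\lambda_i\ell(U)$, which is submodular. Let $U$ minimize $\phi_i$ and let $U'$ minimize $\phi_{i+1}$. Then

$$
\phi_{i+1}(U+U')-\phi_{i+1}(U')\le\phi_{i+1}(U)-\phi_{i+1}(U\cap U')\le\phi_i(U)-\phi_i(U\cap U')\le0 .
$$

So $U+U'$ also minimizes $\phi_{i+1}$, and we can choose nested minimizers $U_1\subseteq\dots\subseteq U_p$. For $U_i\subseteq U\subseteq U_{i+1}$, the two claims are the inequalities $\phi_i(U)\ge\phi_i(U_i)$ and $\phi_{i+1}(U)\ge\phi_{i+1}(U_{i+1})$. ∎

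Plünnecke-type inequalities [22] say that growth by a factor $\rho$ in the first step limits every later step to a factor $\rho$. Our main lemma shows that, with $N$ generators, the later growth must slow down at nearly the rate of a polynomial ring.

**Lemma 4 (Growth bound).** *Let $A_0,\dots,A_r$ be a tower with $r\ge2$ and with $(A_0,A_1)$ $\rho$-bounded, where $\rho>0$. Put $s=N/(\rho+1)$. Then*

$$
\ell(A_r)\le\Big(\ell(A_1)+\min\{\ell(A_0),\ell(A_1)\}\Big)\frac{b(s+r-1)}{c(s)} .
$$

*Proof:* See Appendix C. ∎

**Proposition 2.** *Let $t\ge1$ be real and $G\le b(t)$. There is a finite $S_0(N,G,t)$ such that $\chi^\star\ge\frac N{t+1}-1$ for all $S\ge S_0$, all groupings, and all channels satisfying Assumption 1.*

*Proof:* Put $\rho=\frac N{t+1}-1$ and $\rho_0=\frac N{t+2}-1$. Since $\chi^\star\ge1$, we may assume $\rho>1$. Then $N>2t+2$, and so $N\ge5$. These two inequalities imply $N\ge t+\frac72$. In particular, $\rho_0>0$.

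Let $r$ be the smallest integer with $b(r)\ge SG$, which is at least $2$ for large $S$. Choose $\mathbf f$ as in (3). Take any rank function and represent it by Lemma 2. Set $A_0=\iota P_0$ and $A_j=V^jA_0\subseteq\iota P_j$. Then

$$
\operatorname{rk}f=\ell\Big(\sum_i f_iA_0\Big),\qquad \ell(A_1)\le\operatorname{rk}(\mathrm{id}_{P_1}).
$$

Apply Lemma 3 to $(A_0,A_1)$ with thresholds $\rho_0<\rho$, obtaining $U_1\subseteq U_2\subseteq A_0$. Since $f_iU_2\subseteq V^rU_2$ for all $i$,

$$
\operatorname{rk}f\le S\,\ell(A_0/U_2)+\ell(V^rU_2/V^rU_1)+\ell(V^rU_1). \tag{5}
$$

The top slice is $\rho$-expanding, so the first term is at most $(S/\rho)\,\ell(A_1/VU_2)$.

The first pair of the tower $(V^jU_2/V^jU_1)_j$ is $\rho$-bounded and $\rho_0$-expanding. The first pair of the tower $(V^jU_1)_j$ is $\rho_0$-bounded. Lemma 4, with $s=t+1$ and $s=t+2$ respectively, bounds the other two terms by $\gamma_1\ell(VU_2/VU_1)$ and $\gamma_0\ell(VU_1)$, where

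$$
\gamma_1=\Big(1+\frac1{\rho_0}\Big)\frac{b(t+r)}{c(t+1)},\qquad
\gamma_0=\frac{2\,b(t+r+1)}{c(t+2)} .
$$

We claim that $\gamma_0,\gamma_1\le S/\rho$ for large $S$. Because $b$ is a polynomial and $b(r-1)<SG\le b(r)$, we have $b(r+u)/S\to G\le b(t)$ for every fixed $u$ as $S\to\infty$. By (1),

$$
\frac{\rho\,b(t)}{c(t+1)}=\frac{N(N-t-1)}{(N+t)(N+t+1)}<1 .
$$

It follows that

$$
\lim_{S\to\infty}\frac{\rho\gamma_0}{S}\le\frac{2(t+2)}{N+t+2}<1,\qquad
\lim_{S\to\infty}\frac{\rho\gamma_1}{S}\le\frac{1+\frac1{N-t-2}}{(1+\frac tN)(1+\frac{t+1}N)}<1 .
$$

The last inequality holds if $(2t+1)(N-t-2)\ge N$. This is equivalent to $N\ge t+\frac52+\frac1t$, which follows from $N\ge t+\frac72$ and $t\ge1$. The claim is proved, with a threshold that depends only on $N$, $G$ and $t$.

Now (5) gives $\operatorname{rk}f\le(S/\rho)\ell(A_1)\le(S/\rho)\operatorname{rk}(\mathrm{id}_{P_1})$ for every rank function. By Lemma 1 and (3), every speedup below $\rho$ is achievable. ∎

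In this proof, $n$ and $d$ stay fixed while $\mathbf W(\mathbf h_k)\mathbf B_k\to\mathbf E_k$. The error therefore tends to zero uniformly over any bounded set of local models, however they are correlated.

**Theorem 1.** *Fix $N\ge2$ and $G\ge1$, and let $t$ be the largest integer with $\binom{N+t-1}{t}\le G$. For all sufficiently large $S$, every grouping, and all channels satisfying Assumption 1,*

$$
\frac15\cdot\frac{N+t}{t+1}\ \le\ \max\Big\{1,\ \frac N{t+2}-1\Big\}\ \le\ \chi^\star\ \le\ \frac{N+t}{t+1}.
$$

*If moreover $t\ge1$ and $G=\binom{N+t-1}{t}$, then*

$$
\frac N{t+1}-1\ \le\ \chi^\star\ \le\ \frac{N+t}{t+1}\ <\ \frac N{t+1}+1 .
$$

*The upper bounds hold for every $S$.*

*Proof:* Proposition 1 gives the upper bounds. Proposition 2 gives the lower bounds, with parameter $t+1$ in the first display and $t$ in the second. Finally, $m=\max\{1,\frac N{t+2}-1\}$ satisfies $2m\ge\frac N{t+2}\ge\frac N{2(t+1)}$. Hence $\frac{N+t}{t+1}\le1+\frac N{t+1}\le5m$. ∎

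For integer $t\ge1$, we have $(N/t)^t\le b(t)\le N^t$. For $N\le G\le e^{\sqrt N}$ and sufficiently many segments, Theorem 1 thus gives

$$
\chi^\star=\Theta\Big(\frac{N\log N}{\log G}\Big).
$$

### D. Explicit Transceiver Design

We now solve (4) exactly, at a lower speedup. The starting point is the representation of a form by generalized Clifford matrices, as used by Backelin and Herzog [23]. We exploit the fact that one graded part of these matrices can be shared by all $S$ forms.

**Proposition 3.** *Let Assumption 1 hold, and let $r\ge2$ be an integer with $SG\le b(r)$. For every $\chi<S^{1/r}/2$, there is an explicit linear transceiver of speedup at least $\chi$ with $\mathbf W(\mathbf h_k)\mathbf B_k=\mathbf E_k$ for all $k$.*

*Proof:* The $r$-th powers of linear forms span $V^r$. We can therefore write $f_i=\sum_{m=1}^M\beta_{im}l_m^r$, with the same linear forms $l_m$ for all $i$.

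Let $\omega$ be a primitive $r$-th root of unity. On $\mathbb C^r$, with basis $\mathbf e_0,\dots,\mathbf e_{r-1}$, define

$$
\mathbf Z\mathbf e_j=\omega^j\mathbf e_j,\qquad
\mathbf X(\beta)\mathbf e_j=\mathbf e_{j+1}\ \ (j<r-1),\qquad
\mathbf X(\beta)\mathbf e_{r-1}=\beta\mathbf e_0 .
$$

Then $\mathbf Z^r=\mathbf I$, $\mathbf X(\beta)^r=\beta\mathbf I$ and $\mathbf Z\mathbf X(\beta)=\omega\mathbf X(\beta)\mathbf Z$. On $(\mathbb C^r)^{\otimes M}$, put

$$
\boldsymbol\Gamma_i(\mathbf x)=\sum_{m=1}^M l_m(\mathbf x)\,\mathbf Z^{\otimes(m-1)}\otimes\mathbf X(\beta_{im})\otimes\mathbf I^{\otimes(M-m)} .
$$

By the $q$-binomial theorem, $\mathbf Q\mathbf P=\omega\mathbf P\mathbf Q$ implies $(\mathbf P+\mathbf Q)^r=\mathbf P^r+\mathbf Q^r$. Applying this to one summand at a time gives $\boldsymbol\Gamma_i^r=f_i\mathbf I$.

Let $C^p$ be the span of the basis tensors whose indices sum to $p$, with $C^p=0$ if there are none. Write $\boldsymbol\Gamma_i=\mathbf D+\mathbf J_i$, where $\mathbf D$ raises $p$ by one and $\mathbf J_i$ lowers it by $r-1$. Both are linear in $\mathbf x$, and $\mathbf D$ does not depend on $i$. The terms of $\boldsymbol\Gamma_i^r$ that preserve $p$ contain exactly one factor $\mathbf J_i$. Hence, on $C^p$,

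$$
f_i\mathbf I=\mathbf J_i\mathbf D^{r-1}+\mathbf D\mathbf Y_i,\qquad
\mathbf Y_i=\sum_{j=1}^{r-1}\mathbf D^{j-1}\mathbf J_i\mathbf D^{r-1-j}:\ C^p\to C^{p-1}.
$$

This is (4), with

$$
\mathbf B\mathbf s=(\mathbf D^{r-1}\mathbf s,\mathbf Y_1\mathbf s,\dots,\mathbf Y_S\mathbf s),\qquad
\mathbf W(\mathbf q_0,\dots,\mathbf q_S)=(\mathbf J_i\mathbf q_0+\mathbf D\mathbf q_i)_{i=1}^S .
$$

Its dimensions are $d=\dim C^p$ and $n=\dim C^{p+r-1}+S\dim C^{p-1}$.

For rational $\rho>0$, take the direct sum of these solutions over $p$, with integer multiplicities proportional to $\rho^{-p}$. Shifting the summation index shows that the totals satisfy $n/d\le\rho^{r-1}+S/\rho$. Letting $\rho\to S^{1/r}$ completes the proof. ∎

For example, let $r=\max\{2,\lceil\ln G\rceil\}$ and suppose $N\ge er$. Then $b(r)/G\ge(N/er)^r\ge1$. The choice $S=\lfloor b(r)/G\rfloor\le N^r$ has $S^{1/r}/2\ge N/(2\sqrt2\,er)$. It gives speedup at least $N/(8r)$ with zero interference.

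## V. Numerical Values

Table I evaluates Theorem 1. The entries are values of the proved bounds, rounded outward; no simulation is involved.

**Table I.** Speedup without an error floor. The lower bounds require sufficiently large $S$.

| Antennas $N$ | Group size $G$ | One beamformer per group | Lower bound on $\chi^\star$ | Upper bound on $\chi^\star$ |
|---:|---:|---:|---:|---:|
| 32 | 32 | 1 | 15 | 16.5 |
| 32 | 528 | 1 | 9.66 | 11.34 |
| 32 | 5984 | 1 | 7 | 8.75 |
| 64 | 64 | 1 | 31 | 32.5 |
| 64 | 2080 | 1 | 20.33 | 22 |
| 64 | 45760 | 1 | 15 | 16.75 |

These limits should not be read as practical operating points. The proof of Proposition 2 needs a very large $S$ and gives no bound on block length or power. It also gives no rate at which the error decays with power, so $\chi^\star$ is not a degrees-of-freedom measure. The blocks in Proposition 3 are exponentially long in $M$. Finally, the upper bound concerns linear recovery of the prescribed segment sums. It does not restrict nonlinear codes or training methods that tolerate leakage between segments.

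## VI. Conclusion

The collapse of interference-free segmentation at $G=N$ comes from using one beamformer per group. On the same generic static channel, linear block coding with enough segments, block length and power attains a speedup proportional to $N$ for any group size polynomial in $N$. In this regime, we determined the optimal speedup within a factor of five for all $N$ and $G$, and within an additive two when $G=\binom{N+t-1}{t}$ with $t\ge1$. It remains open to close this additive gap and to find the optimum for a prescribed number of segments.

## Appendix A: Proof of Lemma 1

After increasing $\tau$ slightly, we may assume that it is rational. Put $p=\mathrm{id}_{P_1}$ and $u=\mathrm{id}_{P_0\oplus\dots\oplus P_r}$.

Consider the $\mathbb Q$-vector space with one basis element $[\alpha]$ for each morphism of $\mathcal C$. Let $\Omega$ be the cone generated by the elements

$$
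[\beta]-[\alpha]\quad(\alpha\preceq\beta),\qquad \pm\big([\alpha\oplus\beta]-[\alpha]-[\beta]\big).
$$

Rank functions are exactly the real-valued linear functionals that are nonnegative on $\Omega$. Define

$$
\pi(z)=\inf\{q\in\mathbb Q:\ q[u]-z\in\Omega\}.
$$

Every $\alpha$ satisfies $\alpha\preceq\alpha\oplus\alpha$, so $[\alpha]\in\Omega$. It also satisfies $\alpha\preceq u^{\oplus m}$ for some $m$. Hence $\pi<\infty$. Matrix rank after evaluation at a fixed point is a rank function that is positive on $u$, so $\pi>-\infty$. The function $\pi$ is sublinear.

Let $z_0=[f]-\tau[p]$. The Hahn–Banach theorem gives a $\mathbb Q$-linear, real-valued functional $\psi\le\pi$ with $\psi(z_0)=\pi(z_0)$. For $z\in\Omega$, we have $\psi(-z)\le\pi(-z)\le0$. Thus $\psi$ is a rank function, and the hypothesis gives $\pi(z_0)\le0$.

Consequently, $\epsilon[u]+\tau[p]-[f]\in\Omega$ for every rational $\epsilon>0$. Express this element through the generators of $\Omega$, and multiply by a common denominator $m$. Move every negative term to the opposite side, and take the direct sum of the morphisms on each side. This gives a morphism $\zeta$ with

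$$
f^{\oplus m}\oplus\zeta\ \preceq\ p^{\oplus m\tau}\oplus u^{\oplus m\epsilon}\oplus\zeta .
$$

Apply this relation $k$ times, reusing the same $\zeta$. If $\zeta\preceq u^{\oplus m_0}$, we obtain, with $d=km$,

$$
f^{\oplus d}\ \preceq\ p^{\oplus d\tau}\oplus u^{\oplus(d\epsilon+m_0)} .
$$

The right side is the identity of an object $X$. So $f^{\oplus d}$ is a limit of composites $P_0^{Sd}\to X\to P_r^d$.

Every map $P_0^{Sd}\to P_j$ with $j\ge1$ factors through $P_1^{b(j-1)}$, and every map $P_0\to P_r^d$ factors through $P_1^N$. All these composites therefore factor through $P_1^n$, where

$$
n=d\tau+(d\epsilon+m_0)\Big(N+\sum_{j=1}^r b(j-1)\Big).
$$

Taking first $\epsilon$ small and then $k$ large gives $n\le\tau'd$. Transposing and reordering coordinates gives the required products. ∎

## Appendix B: Proof of Lemma 2

The definition implies $\operatorname{rk}0=0$ and $\operatorname{rk}(v\alpha w)\le\operatorname{rk}\alpha$. The off-diagonal block of a block triangular morphism can be scaled toward zero by automorphisms that leave its diagonal blocks unchanged. Hence

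$$
\operatorname{rk}\begin{pmatrix}\alpha&\zeta\\0&\beta\end{pmatrix}\ge\operatorname{rk}\alpha+\operatorname{rk}\beta. \tag{6}
$$

These properties are preserved when arrows are reversed. The category $\mathcal C^{\mathrm{op}}$ is equivalent to the category of finitely generated projective modules over a finite-dimensional algebra $\Lambda$, namely the endomorphism algebra of $P_0\oplus\dots\oplus P_r$. We regard $\operatorname{rk}$ as defined on maps between these modules.

*1) Modules.* For a finite-dimensional module with projective presentation $P\xrightarrow{\alpha}P'\to X\to0$, set

$$
\delta(X)=\operatorname{rk}(\mathrm{id}_{P'})-\operatorname{rk}\alpha .
$$

Every presentation is isomorphic to the direct sum of the minimal one, an identity map, and a map to zero. So $\delta$ is well defined and additive on direct sums.

Suppose $X\to Y\to Z\to0$ is exact, with $X$ presented by $\alpha:P\to P'$ and $Z$ by $\beta:Q\to Q'$. Projectivity gives a surjection $P'\oplus Q'\to Y$ and a triangular map as in (6) whose image lies in its kernel. This map factors through a presentation of $Y$ with target $P'\oplus Q'$. By (6),

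$$
\delta(Y)\le\delta(X)+\delta(Z). \tag{7}
$$

*2) Functors.* We use the following result of Auslander [24]. The finitely presented covariant functors from finite-dimensional $\Lambda$-modules to vector spaces form an abelian category, whose projective objects are the representable functors. Each object $F$ has a resolution

$$
0\to\operatorname{Hom}(Z,-)\to\operatorname{Hom}(Y,-)\to\operatorname{Hom}(X,-)\to F\to0
$$

arising from an exact sequence $X\to Y\to Z\to0$.

Put $\ell(F)=\delta(X)-\delta(Y)+\delta(Z)$. This is independent of the resolution by Schanuel's lemma, additive by the horseshoe lemma, and nonnegative by (7).

The assignment $\iota P=\operatorname{Hom}(P,-)$ reverses arrows, so it is covariant on $\mathcal C$. For a map $\alpha:P\to P'$ of projective modules, the kernel of $\operatorname{Hom}(P',-)\to\operatorname{Hom}(P,-)$ is $\operatorname{Hom}(\operatorname{coker}\alpha,-)$. Its image thus has length $\delta(P')-\delta(\operatorname{coker}\alpha)=\operatorname{rk}\alpha$.

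*3) Minimizers.* Let $\mathcal A$ consist of the sequences $(F_m)$ of such functors with bounded lengths. It is abelian, with all operations taken componentwise. Define the length of a sequence as the limit of $\ell(F_m)$ along a fixed nonprincipal ultrafilter, and let $\iota$ take values in constant sequences.

Given a pair in $\mathcal A$, choose in component $m$ a subobject $U_m$ within $1/m$ of the infimum of $\ell(VU)-\lambda\ell(U)$. Then $(U_m)$ is a minimizer in $\mathcal A$. ∎

## Appendix C: Proof of Lemma 4

We measure the average number of times that elements of $A_j$ are divisible by a linear form. Boundedness makes this average at least about $1/(\rho+1)$ in every quotient of $A_1$. Each further step of the tower raises it by $1/N$, and this limits the growth. Step 1 adapts an argument of Flanders [25]. Step 3 is modeled on the tensor product theorem for multiply filtered spaces of Faltings and Wüstholz [26].

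### 1) Rank of a typical linear form

For a map $x:A\to B$, write $e(x)=\ell(\operatorname{im}x)$. Given a second map $y:A\to B$, put $Z(x,y)=\ker x\cap y^{-1}(\operatorname{im}x)$. For distinct nonzero scalars $z_1,\dots,z_q$, we claim that

$$
\sum_{i=1}^q e(x+z_iy)\ge(q-1)\,\ell\big(A/Z(x,y)\big)\ge(q-1)\,e(x). \tag{8}
$$

Let $Z_i=\ker(x+z_iy)$ and $U=Z_1+\dots+Z_{m-1}$. On each $Z_i$ with $i<m$, both $x$ and $x+z_my$ are nonzero multiples of $y$. Therefore $xU=yU=(x+z_my)U$, and

$$
\ell(Z_m\cap U)=\ell(\ker x\cap U)\le\ell(Z(x,y)).
$$

Adding the $Z_m$ one at a time gives $\sum_i\ell(Z_i)\le\ell(A)+(q-1)\ell(Z(x,y))$, which proves (8). The outer inequality in (8) also holds if one $z_i$ is zero, by applying it to the others.

Now let $B$ be any quotient of $A_1$, and view each $x\in V$ as a map $A_0\to B$. Put $e^*=\sup_x e(x)$, and choose $x$ with $e(x)\ge e^*-\eta$. Letting $q\to\infty$ in (8) gives $\ell(A_0/Z(x,y))\le e^*$ for every $y\in V$. Hence $\ell(\ker x/Z(x,y))\le\eta$.

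The subobject $U=\bigcap_aZ(x,x_a)$ thus has $\ell(A_0/U)\le e(x)+N\eta$, and $VU\subseteq\operatorname{im}x$ in $B$. Since $(A_0,A_1)$ is $\rho$-bounded,

$$
\ell(B)-e(x)\le\ell(A_1/VU)\le\rho\,\big(e(x)+N\eta\big).
$$

Letting $\eta\to0$ gives $e^*\ge\ell(B)/(\rho+1)$.

Fix $q\ge2$. For each form $y$ with all coefficients in $\{1,\dots,q\}$, the forms $y+x_1,\dots,y+x_N$ are a basis of $V$, because their determinant is one plus the sum of those coefficients. Let $\mathcal X$ be the multiset union of these $q^N$ bases, and let $\mathbb E_x$ denote the average over $\mathcal X$.

For each $a$, the forms $y+x_a$ range over a product grid with $q$ values per coordinate. Start from any form, and replace its coordinates by grid values one at a time. By (8), each replacement retains at least a fraction $1-1/q$ of $e$ on average. Consequently, for every quotient $B$ of $A_1$,

$$
\mathbb E_x\,e(x)\ge\frac{s_q}N\,\ell(B),\qquad s_q=(1-1/q)^N s. \tag{9}
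$$

### 2) Filtrations

A *filtration* of $X$ is a decreasing family $(F^i)_{i\in\mathbb Z}$ of subobjects, with $F^i=X$ for $i\le0$ and $F^i=0$ for large $i$. Its *degree* is $\deg_FX=\sum_{i\ge1}\ell(F^i)$. Subquotients inherit filtrations, and the degree is additive along any chain of subobjects.

For two filtrations, define

$$
(F*H)^m=\sum_i F^i\cap H^{m-i}.
$$

We need two properties. First, a map that raises the indices of $F$ by $a$ and those of $H$ by $a'$ raises those of $F*H$ by $a+a'$. This is immediate from the definition. Second,

$$
\deg_{F*H}X=\deg_FX+\deg_HX. \tag{10}
$$

To prove (10), fix $i$. In the sum defining $(F*H)^m$, the terms of index at least $i$ lie in $F^i$, and the others lie in $H^{m-i}$. By the modular law, $(F*H)^m\cap F^i$ and $H^{m-i}\cap F^i$ have the same image in $F^i/F^{i+1}$. On this piece, $F*H$ therefore induces the filtration $H$ shifted by $i$. Summing degrees over the pieces gives (10).

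For $x\in\mathcal X$, filter $A_j$ by

$$
F_x^iA_j=x^iA_{j-i}\quad(0\le i\le j),\qquad F_x^iA_j=0\quad(i>j).
$$

Since the maps commute, for all $y\in V$ and $i\ge0$,

$$
yF_x^iA_j\subseteq F_x^iA_{j+1},\qquad xF_x^iA_j=F_x^{i+1}A_{j+1}. \tag{11}
$$

For a subquotient $X$ of $A_j$, write $\deg X=\mathbb E_x\deg_{F_x}X$.

### 3) The average degree rises at each step

We claim that every quotient $B$ of $A_j$, for $1\le j\le r$, satisfies

$$
\deg B\ge\mu_j\,\ell(B),\qquad \mu_j=\frac{s_q+j-1}N. \tag{12}
$$

For $j=1$, this is (9). Assume it for $j$, and let $B$ be a quotient of $A_{j+1}$.

Apply Lemma 3 to the pair $(A_j,B)$ with $\lambda_i=i\theta$, where $\theta=N/(p+1)$. Denote the chain by $(U_i)$ and the slices by $(X_i,Y_i)$. Each slice is $i\theta$-expanding and $(i+1)\theta$-bounded. For $i=p$, the latter holds because every pair is $N$-bounded.

Take one of the bases $y_1,\dots,y_N$ that make up $\mathcal X$. On $X_i$ and on $Y_i$, form $H=F_{y_1}*\dots*F_{y_N}$ from the inherited filtrations, bracketing from the left. By (11), the map $y_a:X_i\to Y_i$ raises the indices of $F_{y_a}$ by one and preserves the other filtrations. It therefore raises the indices of $H$ by one. As the $y_a$ span $V$,

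$$
V\,H^mX_i\subseteq H^{m+1}Y_i .
$$

For $m=0$, this says $H^1Y_i=Y_i$. For $m\ge1$, expansion gives $\ell(H^{m+1}Y_i)\ge i\theta\,\ell(H^mX_i)$. Hence

$$
\deg_HY_i\ge\ell(Y_i)+i\theta\deg_HX_i .
$$

Using (10) and averaging over the bases, we get $\deg Y_i\ge\ell(Y_i)/N+i\theta\deg X_i$.

Now sum over the slices and apply the induction hypothesis to the quotients $A_j/U_i$:

$$
\begin{aligned}
\deg B&\ge\frac{\ell(B)}N+\theta\sum_{i=1}^p\deg(A_j/U_i)\\
&\ge\frac{\ell(B)}N+\mu_j\sum_{i=0}^p i\theta\,\ell(X_i)\\
&\ge\frac{\ell(B)}N+\mu_j\big(\ell(B)-\theta\,\ell(A_j)\big).
\end{aligned}
$$

The last step uses $\ell(Y_i)\le(i+1)\theta\,\ell(X_i)$. Letting $p\to\infty$ proves (12) for $j+1$.

### 4) Growth of the tower

Put $D_j=\deg A_j$. The equality in (11) and the bound (12) give

$$
D_{j+1}\le D_j+\ell(A_j),\qquad \ell(A_j)\le\frac{N D_j}{s_q+j-1}.
$$

Thus $D_{j+1}\le D_j\,\frac{N+s_q+j-1}{s_q+j-1}$. Multiplying over $j=2,\dots,r-1$ and using (1),

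$$
\ell(A_r)\le\frac{N}{s_q+r-1}\cdot\frac{c(s_q+r-2)}{c(s_q)}\,D_2=\frac{b(s_q+r-1)}{c(s_q)}\,D_2 .
$$

Finally, $D_1=\mathbb E_x\,\ell(xA_0)\le\min\{\ell(A_0),\ell(A_1)\}$ and $D_2\le D_1+\ell(A_1)$. Letting $q\to\infty$, so that $s_q\to s$, proves the lemma. ∎
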